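# Exact Level Functions and a Square-Root Law for Methods of Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A level function is called exact if it describes the whole level set through the current point. We determine how many such level sets, with their function values, are needed to minimize a function to accuracy $\epsilon$ over a convex body in $\mathbb R^n$. Only oracle calls are counted. For convex functions with values in $[0,1]$, the best deterministic method needs $(1/2+o(1))\sqrt n\ln(1/\epsilon)$ calls as $n\to\infty$ and $\epsilon\to0$. This holds on a simplex, and on every convex body if $\ln(1/\epsilon)/\ln n\to\infty$. With affine level functions, the order for small $\epsilon$ is known to be $n\ln(1/\epsilon)$. We also treat a scale of quasiconvex classes, indexed by $\kappa\ge1$, which contains the generalized fractional programs. For $\kappa\le n$ and small $\epsilon$, the optimal order on these classes is $\sqrt{\kappa n}\ln(1/\epsilon)$. For their 1-Lipschitz members on a Euclidean unit ball of high dimension, it is $\min\{(\kappa/\epsilon)^{2/3},\epsilon^{-2}\}$. Randomization does not improve these orders.

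**Key Words.** Level functions, methods of centers, quasiconvex functions, oracle complexity, Santaló point, Steiner point.

## 1. Introduction

The center of gravity method (Refs. 1–2) minimizes a convex function over a convex body in $\mathbb R^n$ to relative accuracy $\epsilon$ with $O(n\ln(1/\epsilon))$ cuts. Nemirovskii and Yudin (Ref. 3) proved that no method based on values and subgradients has a better order, once $\epsilon$ is below a suitable negative power of $n$. Xu (Ref. 4) replaced the cuts by level functions, which are convex but need not be affine, and obtained a method for quasiconvex programming. Since every level function yields an affine one, Xu asked why nonaffine level functions are needed, and argued that they add flexibility. The iteration estimate of Ref. 4, of order $\epsilon^{-2}$, does not distinguish the two kinds.

In this paper, we answer the question in terms of complexity. The most that a level function can say about the level set is to describe it exactly. We therefore consider an oracle that returns the function value and the whole level set through the query point. This is also the setting of the methods of centers, which go back to Huard (Ref. 5), whenever the center is defined by the geometry of the level sets. The obvious choice of center does not improve the classical order. The barycenter of the level set reduces the error of a linear objective by the factor $n/(n+1)$ (see Ref. 6), and this factor is attained on a simplex.

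Our results are as follows.

(a) For convex functions with values in $[0,1]$, the optimal number of calls of a deterministic method is
$$(1/2+o(1))\sqrt n\,\ln(1/\epsilon),\qquad n\to\infty,\ \epsilon\to0 .$$
The upper bound holds on every convex body. The lower bound holds on a simplex, and on every convex body if $\ln(1/\epsilon)/\ln n\to\infty$ (Theorems 3.1 and 4.1).

(b) The gain fades as convexity is relaxed. For the $\kappa$-convex functions of Definition 2.2 with values in $[0,1]$, the optimal order is $\sqrt{\kappa n}\ln(1/\epsilon)$ when $1\le\kappa\le n$, $n\ge144$, and $\epsilon\le n^{-4}$. It is attained without using function values (Theorems 3.2 and 4.1). At $\kappa=n$, affine level functions already attain this order.

(c) For 1-Lipschitz $\kappa$-convex functions on $\mathbb R^n$, minimized over the Euclidean unit ball with $n\ge\epsilon^{-2}$, the optimal order is $\min\{(\kappa/\epsilon)^{2/3},\epsilon^{-2}\}$ (Theorems 3.3 and 4.2). Thus, in the convex case, the exponent $2$ of Ref. 4 becomes $2/3$.

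We count oracle calls at feasible points and make no claim on the cost of computing the centers. The lower bounds concern methods that must work with every exact level function. A particular one, such as $f-f(x)$ for a convex $f$, may of course disclose much more than its level set.

The factor $\sqrt n$ is familiar from other models. Renegar's method of centers (Ref. 7) has a square-root dependence on the number of linear constraints. The universal barrier (Ref. 8) and simulated annealing (Ref. 9) need about $\sqrt n$ stages for each digit of accuracy. These methods work with a linear objective on a given body, which here would be the whole epigraph. Our methods see nothing below the best value found so far. We are not aware of an earlier bound of order $\sqrt n$ under this restriction, or of a matching lower bound for all methods.

Several tools come from elsewhere. The estimate for the movement of Steiner points is taken from convex body chasing (Refs. 10–11), and Loginov et al. (Ref. 12) recently used Steiner points in level methods with affine cuts. Our Steiner points are formed with respect to a body that changes at every step; controlling this change produces the constant $1/2$. The exponent $2/3$ also occurs for the ball optimization oracle of Ref. 13.

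Throughout, $f:\mathbb R^n\to\mathbb R$ is continuous, $S_f(c)=\{y:f(y)\le c\}$, and $T_f(c)=\{y:f(y)<c\}$. The feasible set $C$ is a convex body, that is, a compact convex set with nonempty interior. We let $x^*$ be a minimizer of $f$ over $C$, and we write
$$f^*=f(x^*),\qquad S(x)=C\cap S_f(f(x)).$$
Sums of sets are Minkowski sums, $h_A$ is the support function of $A$, and $a_+=\max\{a,0\}$.

Section 2 introduces exact level functions and $\kappa$-convexity. Section 3 presents the methods, and Section 4 proves the lower bounds.

## 2. Exact Level Functions

Recall from Ref. 4 that a level function of $f$ at $x$ is a convex function $\sigma:\mathbb R^n\to\mathbb R$ with $\sigma(x)=0$ and $T_f(f(x))\subset T_\sigma(0)$.

**Definition 2.1.** A level function $\sigma$ of $f$ at $x$ is *exact* if $T_\sigma(0)=T_f(f(x))$.

The next definition says that, along a line, an ascending slope can decrease by at most a factor $\kappa$. It is close to the tilted convexity of Ref. 14.

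**Definition 2.2.** Let $\kappa\ge1$. The function $f$ is *$\kappa$-convex* on a convex set $\Omega$ if, for all $x,y\in\Omega$, $a>0$, and $z=(x+ay)/(1+a)$,
$$f(z)>f(y)\quad\Longrightarrow\quad a\,(f(z)-f(y))\le\kappa\,(f(x)-f(z)).\tag{1}$$

Convex functions are 1-convex, and $\kappa$-convex functions are quasiconvex. The classes increase with $\kappa$. A finite maximum of $\kappa$-convex functions is $\kappa$-convex, as is seen by applying (1) to a function that is active at $z$.

**Example 2.1.** Let $f=\psi\circ g$, where $g$ is convex and all difference quotients of $\psi$ lie in $[L/\kappa,L]$, $L>0$. Then $f$ is $\kappa$-convex. Indeed, if $f(z)>f(y)$, then
$$a(f(z)-f(y))\le La(g(z)-g(y))\le L(g(x)-g(z))\le\kappa(f(x)-f(z)).$$

**Example 2.2.** Let $f=p/q$ on $C$, with $p$ convex and $q$ concave and positive. Assume that $p\ge0$ or that $q$ is affine, and that $\max_Cq\le\kappa\min_Cq$. The convexity of $p-f(z)q$ gives
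$$0\le q(x)(f(x)-f(z))-a\,q(y)(f(z)-f(y)),$$
which implies (1). Hence a maximum of such ratios $p_r/q_r$ is $\kappa$-convex on $C$. The function $\max_r\{p_r-f(x)q_r\}$ used in Ref. 4 is negative at precisely those points of $C$ where $f<f(x)$.

**Proposition 2.1.** Let $f$ be $\kappa$-convex on a closed convex set $\Omega$, and let $y\in\Omega$ and $f(y)<c'\le c$. Put $K=\Omega\cap S_f(c')$ and
$$a=\kappa(c-c')/(c'-f(y)).$$
Then:

(a) $K$ is the closure of $\Omega\cap T_f(c')$, and no point with value $c'$ is interior to $K$;

(b) $(x+ay)/(1+a)\in K$ for every $x\in\Omega\cap S_f(c)$;

(c) if $\langle g,\cdot-x'\rangle\le0$ on $K$, then $\langle g,x-x'\rangle\le a\langle g,x'-y\rangle$ for every $x\in\Omega\cap S_f(c)$.

**Proof.** (a) Let $x'\in\Omega$ and $f(x')=c'$. By (1), $f<c'$ on the open segment from $y$ to $x'$, and $f>c'$ on its prolongation beyond $x'$ in $\Omega$.

(b) The case $a=0$ is trivial. If $a>0$ and $z=(x+ay)/(1+a)$ has $f(z)>c'$, then (1) gives
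$$a(f(z)-f(y))<\kappa(c-c')=a(c'-f(y)),$$
a contradiction. Part (c) follows from (b). $\square$

By part (a), an exact level function at a point $x\in C$ with $f(x)>f^*$ determines $S(x)$. Conversely, if $f$ is $\kappa$-convex on $\mathbb R^n$, the signed distance to the boundary of $S_f(f(x))$, taken negative inside, is an exact level function at such a point. We may therefore work with the sets themselves.

**Definition 2.3.** A *call* at $x\in C$ returns $f(x)$ and $S_f(f(x))$. A method *reaches accuracy $\epsilon$* if it makes a call at a point with $f(x)\le f^*+\epsilon$. We let $N(C,\kappa,\epsilon)$ be the least number of calls with which a deterministic method reaches accuracy $\epsilon$ for every $f$ that is $\kappa$-convex on $C$ with $0\le f\le1$ on $C$. The same quantity for randomized methods that succeed with probability at least $1/2$ is $N_{\rm ran}(C,\kappa,\epsilon)$.

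## 3. Level Function Methods

### 3.1. Optimal Method of Centers

We begin with the geometric tools. Let $B$ be a convex body. The function
$$z\mapsto\int_{\mathbb R^n}\exp(-h_{B-z}(\xi))\,d\xi,\qquad z\in\operatorname{int}B,$$
is $n!$ times the volume of the polar of $B-z$. It is smooth and strictly convex, and it tends to infinity at the boundary. Its minimizer $z_B$ is the Santaló point of $B$; let $J(B)$ be the minimum.

Let $E_B$ denote the expectation for the density $\exp(-h_{B-z_B})/J(B)$. The optimality of $z_B$ means that $E_B\,\xi=0$. For a nonempty compact convex set $A$, define its relative width and its relative Steiner point by
$$W_B(A)=E_B\,h_A(\xi)/n,\qquad v_B(A)=E_B\nabla h_A(\xi).$$

**Lemma 3.1.** The following statements hold:

(a) $W_B$ is monotone, translation invariant, and linear under nonnegative Minkowski combinations. It vanishes on singletons, and $W_B(B)=1$.

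(b) If $A$ is a convex body, then $W_B(A)\,W_A(B)\ge1$.

(c) We have $v_B(A)\in A$. For nonempty compact convex sets $A'\subset A$ and $g\in\mathbb R^n$,
$$\langle g,v_B(A)-v_B(A')\rangle\le n\,(W_B(A)-W_B(A'))\,h_{B-z_B}(g).$$

**Proof.** Write $h=h_{B-z_B}$.

(a) Differentiating $\int e^{-th}=t^{-n}J(B)$ at $t=1$ gives $E_Bh=n$. The rest follows from $E_B\,\xi=0$ and the properties of support functions.

(b) Let $w=W_B(A)>0$. By homogeneity and Jensen's inequality,
$$w^nJ(A)=\int\exp(-h_{A-z_A}/w)=J(B)\,E_B\exp(h-h_{A-z_A}/w)\ge J(B).$$
This is a form of the dual Minkowski inequality (Ref. 15). Exchange $A$ and $B$ and multiply the two inequalities.

(c) Almost everywhere, $\nabla h_A\in A$ and $\nabla h\in B-z_B$. The first inclusion gives $v_B(A)\in A$. Integration by parts gives $v_B(A)=E_B[h_A\nabla h]$. Since $h_A\ge h_{A'}$,
$$\langle g,v_B(A)-v_B(A')\rangle=E_B[(h_A-h_{A'})\langle g,\nabla h\rangle]\le h(g)\,E_B[h_A-h_{A'}].\qquad\square$$

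In the rest of this subsection, $f$ is convex on $C$, $n\ge16$, and
$$\alpha=n^{-1/4},\qquad b=\sqrt{(1-\alpha)/n}.$$
The method works in stages. A stage reduces a known bound $G$ on the error to a bound $\Gamma\in[\alpha G,G)$. It keeps a level $c$, a body $B$ on which $f\le c$, and a set $Y$ that forecasts what will remain of $B$ at level $c-\Gamma$.

**Algorithm 3.1. One Stage of the Optimal Method of Centers.**

Step 1. Take a point $x_0$ that has been called and satisfies $f(x_0)-f^*\le G$. Set $c=f(x_0)$ and $B=Y=S(x_0)$. Stop if $B$ has empty interior.

Step 2. Make a call at
$$x=(1-\alpha)z_B+\alpha\,v_B(Y).$$
Set $s=(c-f(x))/\Gamma$ and $t=\min\{s,\alpha\}$. Stop if $s=0$.

Step 3. Form the following sets, and stop if one of them is empty:
$$K=(1-t/s)B+(t/s)S(x),\qquad Y'=\{y\in Y:(1-t)B+ty\subset K\},$$
$$B^+=(1-t)B+tY',\qquad Y^+=\{y:tB^++(1-t)y\subset Y'\}.$$

Step 4. Replace $(c,B,Y)$ by $(c-t\Gamma,B^+,Y^+)$. Stop if the number of calls in this stage exceeds
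$$\sqrt n+\lceil1/b\rceil+\ln(G/\Gamma)/\ln(1+2b);\tag{2}$$
otherwise, go to Step 2.

**Proposition 3.1.** When Algorithm 3.1 stops, the best value found is at most $f^*+\Gamma$.

**Proof.** Suppose that all values found, including $f(x_0)$, exceed $f^*+\Gamma$. By continuity, the algorithm does not stop in Step 1. The level $c$ is never below the best value found. Hence
$$\gamma=\Gamma/(c-f^*)<1$$
throughout, also after the last update.

*The invariant.* We show by induction that $B$ is a convex body contained in $C\cap S_f(c)$ and that
$$Z:=(1-\gamma)B+\gamma x^*\subset Y\subset B.\tag{3}$$
This is clear at the start. If it holds, then $x\in\operatorname{int}B$, so $f(x)<c$ by Proposition 2.1(a). Thus $0<s\gamma\le1$.

By convexity, $S(x)\supset(1-s\gamma)B+s\gamma x^*$. Therefore,
$$K\supset(1-t\gamma)B+t\gamma x^*=(1-t)B+tZ,$$
and so $Z\subset Y'$. Again by convexity, $f\le c-t\Gamma$ on $K$, and $K$ contains the body $B^+$.

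The new value of $\gamma$ is $\gamma^+=\gamma/(1-t\gamma)$. Substituting the definition of $B^+$, we get
$$tB^++(1-t)\big[(1-\gamma^+)B^++\gamma^+x^*\big]=\frac{(1-t)Z+t(1-\gamma)Y'}{1-t\gamma}\subset Y'.$$
This is the first inclusion of (3) for the new sets. Since $Y'\subset B$, we have
$$t\,h_{B^+}+(1-t)h_{Y^+}\le h_{Y'}\le h_{B^+},$$
which gives the second. In particular, the algorithm can stop only in Step 4.

*The effect of a call.* Put
$$V=1-W_B(Y),\qquad V'=1-W_B(Y'),\qquad V^+=1-W_{B^+}(Y^+).$$
These numbers lie in $[0,1]$, and $V'\ge V$. Call the step *short* if $s\le\alpha$. In a short step, $K=S(x)$ and $x$ is a boundary point of $K$. Let $g\ne0$ be an outer normal of $K$ at $x$.

Take $z_B$ as the origin, and let $v=v_B(Y)\in B$ and $v'=v_B(Y')\in Y'$. By the definition of $Y'$,
$$(1-t)h_B(g)+t\langle g,v'\rangle\le\langle g,x\rangle=\alpha\langle g,v\rangle.$$
Hence
$$t\langle g,v-v'\rangle\ge(1-t)h_B(g)-(\alpha-t)\langle g,v\rangle\ge(1-\alpha)h_B(g).$$
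Since $h_B(g)>0$, Lemma 3.1(c) gives
$$V'\ge V+b^2/t\qquad\text{in a short step.}\tag{4}$$

*The effect of changing the body.* In every step, $W_B(B^+)=1-tV'$. By the definitions of $Y^+$ and $B^+$,
$$W_{B^+}(Y')\ge1-(1-t)V^+,\qquad 1=(1-t)W_{B^+}(B)+tW_{B^+}(Y').$$
It follows that $W_{B^+}(B)\le1+tV^+$. Lemma 3.1(b) now gives $(1-tV')(1+tV^+)\ge1$, whence
$$V^+\ge V'+t(V')^2.\tag{5}$$

*Counting the steps.* By (4) and (5), $V$ never decreases, and in a short step
$$V^+\ge V+b^2/t+tV^2\ge(1+2b)V.\tag{6}$$
The level falls by at most $G$, so the numbers $t$ sum to at most $G/\Gamma\le1/\alpha$. Thus at most $\alpha^{-2}=\sqrt n$ steps are not short.

After $m=\lceil1/b\rceil$ short steps, (4) and the Cauchy–Schwarz inequality give $V\ge b^2m^2\Gamma/G\ge\Gamma/G$. Since $V\le1$, (6) allows at most $\ln(G/\Gamma)/\ln(1+2b)$ further short steps. So the number of calls never exceeds (2), which contradicts stopping in Step 4. $\square$

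**Theorem 3.1.** There is an absolute constant $A_1$ such that, for $n\ge16$, every convex body $C\subset\mathbb R^n$, and $0<\epsilon<1$,
$$N(C,1,\epsilon)\le\Big(\frac12+\frac{A_1}{\ln n}\Big)\sqrt n\,\ln\frac1\epsilon+A_1\sqrt n .$$

**Proof.** Make one call anywhere in $C$ and set $G=1$. Run stages from the best point found, with $\Gamma=\max\{\alpha G,\epsilon\}$, replacing $G$ by $\Gamma$ after each stage, until $G=\epsilon$. There are at most $1+4\ln(1/\epsilon)/\ln n$ stages.

We have $1/\ln(1+2b)=\sqrt n/2+O(n^{1/4})$ and $\ln(G/\Gamma)\le\ln n$. Hence a stage takes at most $(\sqrt n/2)\ln(G/\Gamma)+O(\sqrt n)$ calls. The logarithms sum to $\ln(1/\epsilon)$. $\square$

### 3.2. Weighted Barycenter Method

The next method has a larger constant, but it applies to $\kappa$-convex functions and uses no function values. Its iterates are therefore unchanged by a strictly increasing transformation of $f$. Let $1\le\kappa\le n$ and $\lambda=n/\kappa$.

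**Algorithm 3.2. Weighted Barycenter Method.**

Step 1. Set $K_0=C$ and $k=1$. Let $w_0=1$ on $C$ and $w_0=0$ elsewhere.

Step 2. Make a call at the barycenter $x_k$ of the measure $w_{k-1}(y)^\lambda dy$, and set $K_k=S(x_k)$. Stop if $K_k$ has empty interior or contains $x_k$ in its interior.

Step 3. Choose an outer normal $g_k\ne0$ of $K_k$ at $x_k$, and put
$$d_k(y)=\langle g_k,x_k-y\rangle,\qquad h_k=\max_{x\in K_{k-1}}\langle g_k,x-x_k\rangle.$$
Let $w_k=w_{k-1}d_k/(d_k+h_k)$ on $K_k$ and $w_k=0$ elsewhere. Set $k:=k+1$ and go to Step 2.

If the algorithm stops, then $x_k$ is a minimizer, by continuity and Proposition 2.1(a). Since $x_k\in\operatorname{int}K_{k-1}$, the sets $K_k$ decrease and $h_k>0$.

We use two known facts. Marginals of log-concave densities are log-concave (Ref. 16). A nonnegative random variable $X$ with mean 1 and a log-concave density satisfies $EX^j\le j!$ for all integers $j\ge1$ (Ref. 17); hence $Ee^{X/4}\le4/3$.

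**Theorem 3.2.** Let $1\le\kappa\le n$, and let $f$ be $\kappa$-convex on $C$. Then the iterates of Algorithm 3.2 satisfy
$$f(x_N)-f^*\le2\sqrt\kappa\,\exp\Big(-\frac N{3\sqrt{\kappa n}}\Big)\big(\max_Cf-f^*\big).$$
In particular, $N(C,\kappa,\epsilon)\le\lceil3\sqrt{\kappa n}\ln(2\sqrt\kappa/\epsilon)\rceil$ for $0<\epsilon<1$.

**Proof.** We may assume that $f^*=0$, $\max_Cf=1$, and $\Delta:=f(x_N)>0$. Let $c_0=1$, $c_k=f(x_k)$, and $I_k=\int w_k^\lambda$.

The function $d/(d+h_k)$ is concave in $d\ge0$, so every $w_k$ is log-concave. Under the density $w_{k-1}^\lambda/I_{k-1}$, the variable $X=1+d_k/h_k$ is nonnegative and log-concave, and it has mean 1. Since $\lambda/X+X/4\ge\sqrt\lambda$ and $\lambda\ge1$,
$$I_k/I_{k-1}\le E(1-1/X)_+^\lambda\le Ee^{-\lambda/X}\le\tfrac43e^{-\sqrt\lambda}\le e^{-2\sqrt\lambda/3}.\tag{7}$$

Let $y\in C$ and $f(y)\le\Delta/2$. By Proposition 2.1(c) and Bernoulli's inequality,
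$$1+\frac{h_k}{d_k(y)}\le1+\kappa\,\frac{c_{k-1}-c_k}{c_k-f(y)}\le\Big(\frac{c_{k-1}-f(y)}{c_k-f(y)}\Big)^\kappa .$$
The product telescopes, and so $w_N(y)\ge(\Delta/2)^\kappa$. By Proposition 2.1(b), applied at $x^*$ with $c=1$ and $c'=\Delta/2$, the set of these points $y$ contains a homothetic copy of $C$ with ratio $\Delta/(2\kappa)$. Thus
$$I_N\ge(\Delta^2/4\kappa)^nI_0.$$
Comparing this with (7) completes the proof. $\square$

### 3.3. Projected Method

We now look for bounds that do not depend on $n$. Let $f$ be $\kappa$-convex and $M$-Lipschitz on $\mathbb R^n$, and let $C$ have diameter at most $D$, both in the Euclidean norm. Let $\pi(\cdot,Q)$ be the projection on $Q$. The following method adds a normal step to the projected method of Ref. 4.

**Algorithm 3.3. One Stage of the Projected Method.**

Step 1. Take $r>0$ and a point $x_0$ that has been called and satisfies $f(x_0)-f^*\le2Mr$. Set $k=0$ and
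$$N=\big\lceil\min\{(\kappa D/r)^{2/3},(D/r)^2\}\big\rceil .$$

Step 2. Let $Q_k$ be the set of all $y\in C$ such that the ball of radius $r$ about $y$ lies in $S_f(f(x_k))$. Let $g_k$ be a unit outer normal of $S_f(f(x_k))$ at $x_k$. Stop if $Q_k$ is empty, if there is no such normal, or if $k=N$.

Step 3. Make a call at $x_{k+1}=\pi(x_k-DN^{-1/2}g_k,\,Q_k)$. Set $k:=k+1$ and go to Step 2.

**Theorem 3.3.** Under the above assumptions, the last point of Algorithm 3.3 has error at most $Mr$. For $0<\epsilon\le MD$, the stages with $r=D/2,D/4,\dots$ reach accuracy $\epsilon$ with
$$O\big(\min\{(\kappa MD/\epsilon)^{2/3},(MD/\epsilon)^2\}\big)$$
calls, where the implied constant is absolute.

**Proof.** The values $c_k=f(x_k)$ do not increase. Suppose that the last one exceeds $f^*+Mr$. Then each $S_f(c_k)$ contains a ball about $x^*$ of radius larger than $r$. So $x^*\in Q_k$, the stage runs to $k=N$, and
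$$d_k:=\langle g_k,x_k-x^*\rangle>r.$$
Define $x_{N+1}$ by the formula in Step 3. Since projections are nonexpansive,
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2DN^{-1/2}d_k+D^2/N .$$
Summing gives $\sum_{k=1}^Nd_k\le D\sqrt N$. Hence $N<(D/r)^2$.

For $k\ge1$, we have $x_k\in Q_{k-1}$, so $f(x_k+rg_k)\le c_{k-1}$. Proposition 2.1(c) gives $r\le\kappa(c_{k-1}-c_k)d_k/(Mr)$. Therefore,
$$Mr>c_0-c_N\ge\frac{Mr^2}\kappa\sum_{k=1}^N\frac1{d_k}\ge\frac{Mr^2N^{3/2}}{\kappa D}.$$
Hence also $N<(\kappa D/r)^{2/3}$, which contradicts the choice of $N$. The total number of calls is bounded by a geometric sum. $\square$

A weaker bound holds in every norm, for the original method of Ref. 4.

**Proposition 3.2.** Let $f$ be $\kappa$-convex and $M$-Lipschitz on $\mathbb R^n$, and let $C$ have diameter at most $D$, in an arbitrary norm. If Algorithm 3.1 of Ref. 4 is run with the signed distances in this norm as level functions, then $f(x_k)-f^*\le\kappa MD/k$ for $k\ge1$.

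**Proof.** That algorithm minimizes over $C$ the maximum of the level functions obtained so far. Here this means that $x_{k+1}\in C$ is the center of a largest ball in $S_f(f(x_k))$. Put $\Delta_k=f(x_k)-f^*$. The radius of the ball is at least $\Delta_k/M$, so it contains $x=x_{k+1}+a(x_{k+1}-x^*)$ for $a=\Delta_k/(MD)$.

If $\Delta_{k+1}>0$, then (1) gives $a\Delta_{k+1}\le\kappa(\Delta_k-\Delta_{k+1})$. This is the inequality $1/\Delta_{k+1}\ge1/\Delta_k+1/(\kappa MD)$. $\square$

## 4. Lower Bounds

The hard functions are maxima of pieces, each of which is invisible above a certain level. We first state how this property is used.

**Lemma 4.1.** Let $(i_0,\dots,i_{T-1})$ be a random sequence with finitely many values. Let $F_0,\dots,F_T=f$ be functions such that $F_k$ depends only on $i_0,\dots,i_{k-1}$. Assume that, for fixed numbers $c_0>\dots>c_T$,
$$\max\{f,c_k\}=\max\{F_k,c_k\}\quad\text{on }\mathbb R^n,\qquad0\le k\le T.\tag{8}$$
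Say that $i_k$ *blocks* $x$ if $F_{k+1}(x)>c_{k+1}$.

(a) Suppose that, for every $x\in C$ and every past, some possible value of $i_k$ blocks $x$. Then every deterministic method with at most $T$ calls finds only values above $c_T$ on some realization of $f$.

(b) Suppose that, for every $x\in C$ and every past, $i_k$ blocks $x$ with conditional probability at least $1/2$. Then every randomized method with at most $T/6$ calls, on some realization of $f$, finds only values above $c_T$ with probability at least $2/3$.

**Proof.** If $i_k$ blocks $x$, then (8) gives $f(x)=F_{k+1}(x)>c_T$ and $\max\{f,f(x)\}=\max\{F_{k+1},f(x)\}$. So the answer at $x$ is determined by $i_0,\dots,i_k$. For (a), choose one blocking index for each call.

For (b), fix the random seed of the method. At each call, disclose new indices until one blocks the query point. The expected number of indices needed for a call is at most 2. By Markov's inequality, the $T$ indices suffice with probability at least $2/3$. Averaging over the seed gives the required realization. $\square$

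Thus the bounds below remain valid if a call returns the whole function $\max\{f,f(x)\}$.

Both constructions use the same profile. Let $0<\eta\le\delta\le1/4$, $0<\tau\le1/2$, and $\rho=1-\tau$. Let $\phi$ be the continuous function with $\phi(1)=0$ whose slope is $-1/\kappa$ on $[-\delta,\delta]$ and $-1$ elsewhere. By Example 2.1, the composition of $\phi$ with an affine function is $\kappa$-convex.

Put $\phi_0=\phi(-\eta)$. Let $\beta=1$ if $\kappa=1$, and $\beta=2$ otherwise. Directly from the definition,
$$3/4\le\phi_0\le1+\eta,\qquad1-u\le\beta\,\phi(u)_+ .\tag{9}$$
Moreover,
$$a\ge\phi_0\ \text{ and }\ u\ge-\eta a/2\quad\Longrightarrow\quad\phi(u)\le a.\tag{10}$$
Indeed, this holds for $a=\phi_0\le2$, and $a-\phi(-\eta a/2)$ increases with $a$. We shall require
$$\delta+\eta<\kappa(1-\rho^2)\phi_0.\tag{11}$$
Since $\phi(\delta)=\phi_0-(\delta+\eta)/\kappa$, condition (11) gives
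$$u\le\delta\quad\Longrightarrow\quad\phi(u)>\rho^2\phi_0.\tag{12}$$
Note that (11) holds if $\eta=\delta\le\kappa\tau/2$, because $1-\rho^2\ge3\tau/2$.

**Theorem 4.1.** Let $C\subset\mathbb R^n$ be a convex body. Let $\omega=1$ if $C$ is a simplex and $\omega=6n^2$ otherwise, and let $0<\epsilon<1/\omega$. There are absolute positive constants $A_2,A_3,n_0$ such that:

(a) for $n\ge n_0$,
$$N(C,1,\epsilon)\ge\big(1/2-A_2n^{-1/4}\big)\sqrt n\,\ln\frac1{\omega\epsilon};$$

(b) for $n\ge144$ and $\kappa\ge1$,
$$N_{\rm ran}(C,\kappa,\epsilon)\ge A_3\sqrt{n\min\{\kappa,n\}}\,\ln\frac1{\omega\epsilon}.$$

**Proof.** *The construction.* Take a simplex of largest volume in $C$. Let $x^0,\dots,x^n$ be the barycentric coordinates of $x$, and let $e_0,\dots,e_n$ be the unit coordinate vectors. By maximality, $|x^i|\le1$ on $C$.

Suppose that (11) holds, that $\eta,\tau\ge1/n$, and that an integer $p<n$ satisfies $\rho^p\le\eta/4$. The parameters will be chosen at the end. Draw $i_k$ uniformly from the indices that do not occur among the preceding $p$ terms; there are at least $n-p$ of them. With $\Lambda=2(n+1)/\eta$, define
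$$y_k=\tau\sum_{j<k}\rho^je_{i_j},\qquad u_k(x)=\frac{x^{i_k}-y_k^{i_k}}{\tau\rho^k},\qquad f_k(x)=\rho^{2k}\phi(u_k(x)),$$
$$F_0(x)=\Lambda\max_i(-x^i)_+,\qquad F_{k+1}=\max\{F_k,f_k\},\qquad c_k=\rho^{2k}\phi_0 .$$

The function $f=F_T$ is nonnegative and $\kappa$-convex on $\mathbb R^n$. The point with coordinates $y_T+\rho^Te_0$ lies in the simplex and has $u_k\ge1$ for all $k<T$. Hence $f^*=0$.

*Verification of (8).* Fix $x$ and let $c=\max\{F_k(x),c_k\}$. We prove $f_l(x)\le c$ for $l\ge k$ by induction. Put $a=c\rho^{-2l}\ge\phi_0$.

If $i_l$ has not occurred before, then $F_0(x)\le c$ gives
$$u_l(x)\ge-c/(\Lambda\tau\rho^l)\ge-\eta a/2.$$
Otherwise, let $j\le l-p$ be its last earlier occurrence. Then $u_l=\rho^{j-l}(u_j-1)$. By (9) and $f_j(x)\le c$,
$$u_l(x)\ge-\beta\rho^{-j-l}c=-\beta\rho^{l-j}a\ge-\eta a/2.$$
In both cases, (10) gives $f_l(x)\le c$. This proves (8).

Taking $k=0$ shows that $f\le\omega c_0$ on $C$, because $F_0=0$ on the simplex and $F_0\le\Lambda\le4n^2$ on $C$. Thus $f/(\omega c_0)$ is admissible in Definition 2.3. A value of $f$ above $c_T$ corresponds to an error above $\rho^{2T}/\omega$.

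*Blocking.* Fix $x\in C$ and $i_0,\dots,i_{k-1}$. If $F_k(x)>c_{k+1}$, every index blocks $x$. Suppose that $F_k(x)\le c_{k+1}$.

If the index $i$ last occurred at time $j<k$, then (9) gives
$$y_k^i-x^i=\tau\rho^j(1-u_j(x))\le\beta\tau\rho^{-j}c_{k+1}.$$
If $i$ has not occurred, then $y_k^i-x^i\le c_{k+1}/\Lambda$. We also have
$$\sum_i(x^i-y_k^i)=\rho^k,\qquad\tau\sum_{j<k}\rho^{-j}\le\rho^{-k},\qquad c_{k+1}\le(1+\eta)\rho^{2k}.$$
Consequently,
$$\sum_i(x^i-y_k^i)_+\le\rho^k+\beta(1+\eta)\rho^k+\eta\rho^k=(1+\beta)(1+\eta)\rho^k .$$
So the conditional mean of $u_k(x)_+$ is at most
$$\mu=\frac{(1+\beta)(1+\eta)}{\tau(n-p)}.$$
By (12), $i_k$ blocks $x$ whenever $u_k(x)\le\delta$. Hence Lemma 4.1(a) applies if $\mu\le\delta$, and Lemma 4.1(b) applies if $\mu\le\delta/2$.

*Proof of (a).* Let $\kappa=1$, so that $\beta=1$ and $\phi_0=1+\eta$. Take
$$\tau=(1+n^{-1/4})/\sqrt n,\qquad\delta=2/\sqrt n,\qquad\eta=1/n,\qquad p=\lceil\sqrt n\ln(4n)\rceil .$$
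Then $\rho^p\le e^{-\tau p}\le\eta/4$. For large $n$, condition (11) holds because $1-\rho^2=\delta+2n^{-3/4}-O(1/n)$, and $\mu\le\delta$ because $p/n=o(n^{-1/4})$.

So $T$ calls do not suffice if $\rho^{2T}\ge\omega\epsilon$. The claim follows from $\ln(1/\rho)=(1+O(n^{-1/4}))/\sqrt n$.

*Proof of (b).* Since the classes increase with $\kappa$, we may assume that $\kappa\le n/144$. Take
$$\tau=6/\sqrt{\kappa n},\qquad\eta=\delta=3\sqrt{\kappa/n}=\kappa\tau/2,\qquad p=\lceil\tau^{-1}\ln(4/\eta)\rceil .$$
Then $\tau\le1/2$, $\delta\le1/4$, and (11) holds. Since $\tau^{-1}=n\eta/18$ and $\eta\ln(4/\eta)\le4/e$, we have $p\le n/2$. Hence $\mu\le7.5/(\tau n)\le\delta/2$.

With $T=6N$, Lemma 4.1(b) shows that $N$ calls do not suffice if $\rho^{12N}\ge\omega\epsilon$. The claim follows from $\ln(1/\rho)\le2\tau$. $\square$

Combining Theorems 3.1, 3.2, and 4.1, we obtain the main conclusion.

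**Corollary 4.1.** The following statements hold:

(a) As $n\to\infty$ and $\epsilon\to0$,
$$N(C,1,\epsilon)=(1/2+o(1))\sqrt n\,\ln(1/\epsilon)$$
for simplices $C$. The same holds uniformly over all convex bodies if $\ln(1/\epsilon)/\ln n\to\infty$.

(b) For $n\ge144$, $1\le\kappa\le n$, $\epsilon\le n^{-4}$, and every convex body $C$, both $N(C,\kappa,\epsilon)$ and $N_{\rm ran}(C,\kappa,\epsilon)$ are within absolute constant factors of $\sqrt{\kappa n}\ln(1/\epsilon)$.

For comparison, each cut of the center of gravity method removes a fixed fraction of the volume. By Proposition 2.1(b), the $\epsilon$-optimal points occupy at least the fraction $(\epsilon/\kappa)^n$ of $C$. So $O(n\ln(\kappa/\epsilon))$ affine level functions always suffice, and at $\kappa=n$ exactness no longer improves the order. For $\kappa>1$, our lower bound concerns the whole $\kappa$-convex class. We do not claim that it is attained by the ratios of Example 2.2.

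Finally, we show that Theorem 3.3 is sharp.

**Theorem 4.2.** Let $C$ be the Euclidean unit ball of $\mathbb R^n$, where $n\ge\epsilon^{-2}$. Let $\kappa\ge1$ and
$$6\le6N\le\min\{(\kappa/(88\epsilon))^{2/3},(176\epsilon)^{-2}\}.$$
For every randomized method with $N$ calls, there is a 1-Lipschitz $\kappa$-convex function on $\mathbb R^n$ for which the method fails to reach accuracy $\epsilon$ with probability at least $2/3$.

**Proof.** Take
$$T=6N,\qquad\tau=1/T,\qquad\eta=\delta=\min\{1/4,\kappa\tau/2\},\qquad\theta=\delta/(2\sqrt T).$$
Then (11) holds and $\theta\ge22\epsilon$. Let $x^1,\dots,x^n$ now be the Cartesian coordinates, and draw distinct indices $i_0,\dots,i_{T-1}$ uniformly. Define
$$F_0(x)=\max_i(-x^i)_+,\qquad f_k(x)=\theta\rho^{2k}\phi(\sqrt T\,x^{i_k}),$$
$$F_{k+1}=\max\{F_k,f_k\},\qquad c_k=\theta\rho^{2k}\phi_0 .$$
The function $f=F_T$ is nonnegative, 1-Lipschitz, and $\kappa$-convex. It vanishes at $T^{-1/2}\sum_ke_{i_k}\in C$.

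Suppose that $c\ge\max\{F_0(x),c_l\}$, and put $a=c/(\theta\rho^{2l})\ge\phi_0$. Then $\sqrt T\,x^{i_l}\ge-\sqrt T\,c\ge-\eta a/2$, so $f_l(x)\le c$ by (10). This proves (8).

By (12), $i_k$ blocks $x$ whenever $x^{i_k}\le2\theta$. A point of $C$ has at most $1/(4\theta^2)$ larger coordinates, while $n-T\ge1/(2\theta^2)$. Hence Lemma 4.1(b) applies. Finally, $\rho^{2T}\ge1/16$, so $c_T\ge3\theta/64>\epsilon$. $\square$
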